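# Optimal Sparse Representations of Positive Functions via Backward Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel methods for positive functions limit their memory with destructive kernel orthogonal matching pursuit (KOMP), which repeatedly deletes the least harmful atom and refits the others. This rule is also called backward elimination, or Optimal Brain Surgeon. Its classical guarantees need a well-conditioned dictionary, which smooth kernels do not provide. We prove that on nonnegative combinations of atoms the rule is minimax optimal, up to constant factors in error and model order, with no conditioning assumption. If the refit preserves total weight, then for every bounded dictionary in Hilbert space the worst-case error with $3k$ atoms is at most $34$ times that of exhaustive search over $k$ atoms. Unmodified KOMP obeys the same bound up to a factor that tends to one for universal kernels on compact domains. The rule is also optimal in every $L_p$ with $2<p<\infty$, and optimal up to a logarithm in the uniform norm for Lipschitz atoms. Run with the I-divergence, it attains every polynomial Hellinger rate that exhaustive search attains, for any family of densities. As an application, we obtain a one-pass Poisson intensity estimator whose guarantee needs neither a Polyak–Łojasiewicz condition nor a lower bound on the intensity.

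## I. Introduction

An estimate of a density or an intensity must be nonnegative, and an estimate built from a stream must be small enough to store. Chakraborty, Rajawat and Koppel [1] meet these requirements in a reproducing kernel Hilbert space (RKHS) with two separate devices. A mirror map gives positivity, and destructive KOMP [2], [3] gives sparsity. They bound the model order by $O(\epsilon^{-d})$ for compression budget $\epsilon$ in dimension $d$. This bound comes from covering the domain, and it does not say how good the greedy choice is.

We ask what accuracy any compression scheme can guarantee with $k$ of the given atoms, and whether greedy deletion reaches it. The question also arises outside kernel methods, since the same rule is used to prune regression models and neural networks [4].

The answer connects positivity with sparsity. On signed expansions KOMP has no dictionary-independent rate. On nonnegative expansions it never changes a sign, so the total weight stays bounded, and bounded total weight forces some atom to be cheap to delete. Our contributions are to:

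(i) determine the optimal tradeoff between accuracy and model order for every bounded dictionary in Hilbert space, and show that backward elimination attains it (Theorem 1);

(ii) prove the same in $L_p$ for $2<p<\infty$, and up to a logarithm in the uniform norm (Theorem 2 and Corollary 2);

(iii) prove rate optimality for the I-divergence, the Bregman divergence used in [1], with no bound on density ratios (Theorem 3);

(iv) derive a one-pass method for Poisson likelihood maximization that competes with the nonnegative part of an RKHS ball under any data distribution (Theorem 4);

(v) show that unmodified KOMP fails on signed inputs, and that the bound in (iv) is optimal up to logarithms over the class of bounded kernels (Propositions 1 and 2).

**Additional Context.** Couvreur and Bresler [5] and Ament and Gomes [6] prove that backward elimination finds the best subset when the residual is small relative to the least singular value of the dictionary. We allow that singular value to be arbitrarily small.

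The closest result for forward selection is due to Siegel and Xu [7]. They show that the orthogonal greedy algorithm attains the metric entropy rate of the convex hull in Hilbert space, without control of the signs or sizes of its weights. The extension to Banach spaces in [8] pays a Banach–Mazur distance, which in $L_p$ is a power of $k$. Greedy mixture fitting [9] gives the rate $1/k$ under bounded density ratios.

Accurate positive quadrature rules can be built by recombination [10], by thinning [11], or from random nodes [12], and discrepancy methods give sparse convex combinations in other norms [13]. Our contribution is that one classical deterministic rule matches exhaustive search in the worst case, for each dictionary and at all model orders along a single run.

Several ingredients have earlier sources. For least squares, sign preservation is an observation of Leamer [14]. Repeated projection onto a nearest facet goes back to Bárány and Füredi [15] (see also [16]), and gives the case $m=0$ of Theorem 1 for the mass-preserving refit. Our lower bound is a volume argument in the spirit of [17]. We also use Lewis's change of density [18], a packing argument from [19], and merge-and-reduce [20]. The exponent in Theorem 4 also occurs in sequential binary prediction over a Hilbert ball [21].

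## II. Problem Formulation

**Notation.** Let $\Phi$ be a set of *atoms* in a real normed space $\mathcal B$, with $\rho=\sup_{\phi\in\Phi}\|\phi\|<\infty$. In the kernel case, $\mathcal B$ is the RKHS $\mathcal H$ of a strictly positive definite kernel $\kappa$ on $\mathcal X$, and the atoms are $\kappa(x,\cdot)$. A *mixture* is an expansion

$$z=\sum_{j=1}^N w_j\phi_j,\qquad w_j\ge0,\qquad \sum_j w_j=1,\tag{1}$$

over a linearly independent dictionary $\mathcal D=\{\phi_1,\dots,\phi_N\}\subset\Phi$. The sum of the weights of an expansion is its *mass*. Other masses are handled by scaling, and dependent dictionaries by first applying Carathéodory's reduction.

Our benchmark is the worst-case error of exhaustive search:

$$\sigma_k=\sup_{(\mathcal D,w)}\ \min_{S\subset\mathcal D,\ |S|\le k}\operatorname{dist}(z,\operatorname{span}S).\tag{2}$$

The supremum runs over all mixtures, of any size $N$. No method that keeps $k$ of the input atoms can guarantee a smaller error, even with signed weights and unlimited computation.

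**Example 1** (Poisson intensity estimation). Let $\nu$ be a known probability measure on $\mathcal X$, and let events $x_1,x_2,\dots$ be i.i.d. with unknown law. The main application in [1] is to minimize

$$R(f)=-\mathbb E\log f(x)+\int f\,d\nu\tag{3}$$

over nonnegative $f\in\mathcal H$, in one pass and with few atoms.

**Remark 1** (Signed expansions). A signed expansion is a multiple of a mixture over $\Phi\cup-\Phi$, which has the same widths (4) as $\Phi$. With the mass-preserving refit of Sec. III applied to these atoms, Theorems 1 and 2 therefore cover signed inputs. The bounds are then multiplied by $\sum_j|w_j|$.

### A. Widths and Divergences

A *Hilbert seminorm* $|\cdot|$ is a seminorm induced by a positive semidefinite symmetric bilinear form. The Kolmogorov widths of $\Phi$ for it are

$$d_m(|\cdot|)=\inf_{\dim V\le m}\ \sup_{\phi\in\Phi}\ \inf_{v\in V}|\phi-v|.\tag{4}$$

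We write $d_m$ when $\mathcal B$ is a Hilbert space with its own norm.

For nonnegative integrable functions, the I-divergence and the Hellinger distance are given by

$$D(g\|f)=\int\Big(g\log\frac gf-g+f\Big),\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2.$$

They satisfy $H^2\le D$, and $H^2$ is convex in each argument. When the atoms are probability densities, the analogue of (2) is

$$\sigma_k^H=\sup_{(\mathcal D,w)}\ \inf\{H^2(z,u):\ u\ge0,\ u\in\operatorname{span}S,\ S\subset\mathcal D,\ |S|\le k\}.$$

## III. Backward Elimination

We consider two refits, indexed by $\iota\in\{0,1\}$. The *free* refit ($\iota=0$) searches over $A_S=\operatorname{span}S$. The *mass-preserving* refit ($\iota=1$) searches over the affine hull $A_S$ of $S$. Neither constrains the signs of the weights.

**Algorithm 1** (Backward elimination). *Input:* a mixture $z$, a loss $F$, and a target order $k\ge1$.

1. Set $S_N=\mathcal D$ and $z_N=z$.
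2. For $n=N,\dots,k+1$:
   - choose $\phi\in S_n$ for which $\min\{F(g):g\in A_{S_n\setminus\{\phi\}}\}$ is smallest, breaking ties arbitrarily;
   - set $S_{n-1}=S_n\setminus\{\phi\}$, and let $z_{n-1}$ minimize $F$ over $A_{S_{n-1}}$.
3. Return $z_k$, where $z_k=z$ if $k\ge N$.

**Examples.** We use three losses.

i) *Hilbert norm:* $F(g)=\|z-g\|^2$. With $\iota=0$ this is destructive KOMP [1, Algorithm 2], which stops just before the error would exceed its budget $\epsilon$.

ii) *$L_p$ norm:* $F(g)=\|z-g\|_p^p$, with $2<p<\infty$.

iii) *I-divergence:* $F(g)=D(g\|z)$ if $g\ge0$, and $F(g)=+\infty$ otherwise. Here $\iota=0$, and each refit is a Bregman projection.

Each loss is lower semicontinuous, coercive on $A_S$, finite somewhere on $A_S$, and strictly convex where finite. Every refit therefore exists and is unique.

## IV. Online Pseudo-Mirror Descent with Backward Elimination

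We now return to Example 1, with $\kappa(x,x)\le1$. The dual iterate is $b_t+v_t$, where $b_t$ is a scalar and $v_t=v_t^+-v_t^-\in\mathcal H$. Each of $v_t^\pm$ is stored as a sum of nonnegative expansions, called *blocks*, and each block has an integer level. Compression is applied only to blocks.

**Algorithm 2.** *Input:* horizon $T$, radius $B$, block size $k\ge2$, and floor $\delta\in(0,1]$. Set $\eta=\delta^2$, $b_1=0$ and $v_1=0$. For $t=1,\dots,T$:

1. Form the estimate $f_t=\max\{b_t+v_t,\delta\}$. Read $x_t$ and draw $u_t\sim\nu$ independently.
2. Set $a_t=\eta/f_t(x_t)$, $c_t=\eta\,\mathbf 1\{f_t(u_t)>\delta\}$ and $b_{t+1}=b_t+a_t-c_t$.
3. Add the level-0 blocks $a_t\kappa(x_t,\cdot)$ to $v^+$ and $c_t\kappa(u_t,\cdot)$ to $v^-$.
4. While either part has two blocks of equal level, replace them by one block of the next level. This block is their sum, reduced to at most $k$ atoms by Algorithm 1 with loss (i) and $\iota=1$.
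5. Multiply all weights by $\min\{1,B/\|v^+-v^-\|\}$ to obtain $v_{t+1}$.

Every $f_t$ is positive and uses at most $2k(1+\log_2T)$ atoms.

## V. Convergence Analysis

Only the free refit with losses (i) and (ii) needs a condition on the atoms.

**Assumption 1.** There is a bounded linear functional $h$ with $h(\phi)\ge1$ for all $\phi\in\Phi$.

For kernels, this asks that $\mathcal H$ contain a function bounded below by one. Gaussian and Matérn kernels on compact sets qualify. We put

$$\Lambda=1\ \text{ if }\iota=1,\qquad \Lambda=2\rho\|h\|\ \text{ if }\iota=0.$$

Lemmas 1–4 are proved in Appendices A–D.

**Lemma 1.** For each of the three losses, every $z_n$ has nonnegative weights. For losses (i) and (ii), its mass is at most $\Lambda$.

Next we measure the cost of a deletion. Write $z_n=\sum_{j\le n}w_j\phi_j$ with its current weights, and fix a Hilbert seminorm. If all weights are positive, let

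$$\gamma=\min\Big\{\Big|\sum_jc_j\phi_j\Big|:\ \max_j\frac{|c_j|}{w_j}=1,\ \ \iota\sum_jc_j=0\Big\}.\tag{5}$$

Take a minimizer $c$, with its sign chosen so that $c_j=-w_j$ for some $j$. We call $\Delta=\sum_jc_j\phi_j$ the *deletion step*. If some weight is zero, put $\gamma=0$ and $\Delta=0$. In both cases $z_n+\Delta$ is feasible after one deletion, so

$$F(z_{n-1})\le F(z_n+\Delta).\tag{6}$$

The seminorm enters only the analysis, and we may choose a new one at each stage.

**Lemma 2.** For every subspace $V$ of dimension at most $m<n-\iota$,

$$\gamma\le\frac1{n-m-\iota}\sum_jw_j\inf_{v\in V}|\phi_j-v|.$$

**Lemma 3.** Every Hilbert seminorm with $|\cdot|\le\|\cdot\|$ satisfies $d_{2k-1}(|\cdot|)\le34\sqrt k\,\sigma_k$.

### A. Accuracy and Model Order in Hilbert Space

**Theorem 1.** Let $\mathcal B$ be a Hilbert space, and let Assumption 1 hold if $\iota=0$. For every mixture and every $0\le m<k-\iota$, Algorithm 1 with loss (i) returns nonnegative weights and

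$$\|z-z_k\|\le\frac{\Lambda\,d_m}{\sqrt{k-m-\iota}}.\tag{7}$$

Consequently, for every $k\ge1$,

$$\|z-z_{3k}\|\le\frac{\Lambda\,d_{2k-1}}{\sqrt k}\le34\,\Lambda\,\sigma_k.\tag{8}$$

*Proof.* Put $E_n=\|z-z_n\|$, and use the norm of $\mathcal B$ in (5). The point $z_n$ is the projection of $z$ onto $A_{S_n}$, and $\Delta$ is parallel to $A_{S_n}$. Hence $z-z_n\perp\Delta$. By (6) and Lemmas 1 and 2,

$$E_{n-1}^2\le E_n^2+\gamma^2\le E_n^2+\frac{\Lambda^2d_m^2}{(n-m-\iota)^2}.$$

Sum over $k<n\le N$, using $E_N=0$ and $\sum_{i>q}i^{-2}\le1/q$. This gives (7). For (8), apply (7) at order $3k$ with $m=2k-1$, and then Lemma 3. ∎

Taking $\iota=1$ shows that $\sigma_{3k}\le d_{2k-1}/\sqrt k\le34\sigma_k$. The widths thus determine the optimal tradeoff for every bounded dictionary.

For unmodified KOMP, the factor $\Lambda$ matters only at small orders. If $1\le h(\phi)\le1+\varepsilon$ for all atoms, then for $n\ge k$ the mass of $z_n$ is at most

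$$h(z_n)\le1+\varepsilon+\|h\|E_k.$$

By (7), $E_k\to0$ uniformly over mixtures. A universal kernel on a compact set admits such an $h$ for every $\varepsilon>0$. For these kernels, $\Lambda$ can be replaced by $1+o(1)$ as $k\to\infty$.

**Parameterization efficiency.** Choosing $k=m+1+\lfloor\Lambda^2d_m^2/\epsilon^2\rfloor$ in (7) gives the following.

**Corollary 1.** Under Assumption 1, KOMP with budget $\epsilon$ reduces any mixture to model order

$$M\le\min_{m\ge0}\big\{m+1+\Lambda^2d_m^2/\epsilon^2\big\}.$$

On $\mathcal X=[0,1]^d$ this specializes as follows.

| Kernel | Width | Model order |
|---|---|---|
| Any bounded kernel | $d_0=\rho$ | $1+\Lambda^2\rho^2\epsilon^{-2}$ |
| Lipschitz feature map | $O(m^{-1/d})$ | $O(\epsilon^{-2d/(d+2)})$ |
| Matérn, $\mathcal H=H^s$, $s>d/2$ | $\asymp m^{1/2-s/d}$ | $O(\epsilon^{-d/s})$, which is optimal |
| Gaussian | $O(e^{-cm^{1/d}\log m})$ | $O\big((\log\frac1\epsilon/\log\log\frac1\epsilon)^d\big)$ |

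The second width comes from a grid, and the fourth from truncating the Taylor series of the kernel. The third is, by duality, the Gelfand width of the embedding $H^s\to L_\infty$ [22].

For unmodified KOMP, the signs of the input are essential (Appendix E).

**Proposition 1.** For every $k$ there are a dictionary satisfying Assumption 1 with $\rho^2\le3$ and $\|h\|=1$, and a signed expansion with $\sum_j|w_j|\le2$, for which KOMP has error at least $1/\sqrt2$ at order $k$. A single atom achieves error at most $\sqrt{2/k}$.

### B. Optimality in $L_p$ and in the Uniform Norm

Let $\mathcal B=L_p$ over any measure space, with $2<p<\infty$. Call $\omega\ge0$ *admissible* if $\|\omega\|_{p/(p-2)}\le1$. By Hölder's inequality, the seminorm $|g|_\omega=(\int g^2\omega)^{1/2}$ is then at most $\|g\|_p$. Put

$$\bar d_m=\sup_{\omega\text{ admissible}}d_m(|\cdot|_\omega).$$

**Theorem 2.** Let Assumption 1 hold if $\iota=0$. For every mixture and every $k\ge1$, Algorithm 1 with loss (ii) returns nonnegative weights and

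$$\|z-z_{4k}\|_p\le\frac{2p\Lambda\,\bar d_{2k-1}}{\sqrt k}\le68\,p\,\Lambda\,\sigma_k.\tag{9}$$

*Proof.* The second inequality is Lemma 3. For the first, fix $4k<n\le N$, and put $r=z_n-z$ and $E_n=\|r\|_p$. We construct a seminorm that controls both the quadratic and the higher-order cost of a deletion.

Lewis's theorem [18] states that every $n$-dimensional subspace of $L_p$ has a basis $g_1,\dots,g_n$ with

$$\int g_ig_jG^{p-2}=\mathbf 1\{i=j\},\qquad G=\Big(\sum_ig_i^2\Big)^{1/2}.$$

Apply it to $\operatorname{span}S_n$. Summing over $i=j$ gives $\|G\|_p^p=n$. Define the admissible weights

$$\omega_1=(|r|/E_n)^{p-2},\qquad\omega_2=(G/\|G\|_p)^{p-2},$$

with $\omega_1=0$ if $E_n=0$. Any $g=\sum_i\alpha_ig_i$ is pointwise at most $\|\alpha\|_2G$ in absolute value. Therefore

$$\|g\|_p^p\le\|\alpha\|_2^{p-2}\int g^2G^{p-2}=\|\alpha\|_2^p=n^{p/2-1}|g|_{\omega_2}^p.\tag{10}$$

Let $\Delta$ be the deletion step for the admissible weight $\omega=(\omega_1+\omega_2)/2$. Lemmas 1 and 2 with $m=2k-1$ give $|\Delta|_\omega\le2\Lambda\bar d_{2k-1}/n$. With $a=\sqrt8\,\Lambda\bar d_{2k-1}$, both $|\Delta|_{\omega_1}$ and $|\Delta|_{\omega_2}$ are thus at most $a/n$. Using (10),

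$$\int|r|^{p-2}\Delta^2\le E_n^{p-2}a^2n^{-2},\qquad\|\Delta\|_p^p\le a^pn^{-p/2-1}.\tag{11}$$

Taylor's theorem gives the pointwise bound

$$|r+\Delta|^p\le|r|^p+p|r|^{p-2}r\Delta+\tfrac{p^2}2(|r|+|\Delta|)^{p-2}\Delta^2.$$

Considering separately the cases $|\Delta|\le|r|/(p-1)$ and $|\Delta|>|r|/(p-1)$ shows that

$$(|r|+|\Delta|)^{p-2}\le e|r|^{p-2}+(p|\Delta|)^{p-2}.$$

The linear Taylor term integrates to zero, since $z_n$ minimizes $F$ on $A_{S_n}$. Hence (6) and (11) yield

$$E_{n-1}^p\le E_n^p+\tfrac e2E_n^{p-2}(pa)^2n^{-2}+\tfrac12(pa)^pn^{-p/2-1}.$$

Put $E=E_{4k}$ and $\beta=pa/\sqrt{4k}$. Sum over $n>4k$, using $E_n\le E$ and $\sum_{n>4k}n^{-p/2-1}\le\frac2p(4k)^{-p/2}$. This gives

$$E^p\le\tfrac e2E^{p-2}\beta^2+\tfrac1p\beta^p.$$

If $E>\sqrt2\beta$, the right side is at most $\frac{e+1}4E^p<E^p$, which is impossible. So $E\le\sqrt2\beta$, which is (9). ∎

Under the exponential link of [1], a uniform error in the dual iterate becomes a relative error in the intensity. The next result controls this error. Write $\sigma_k^\infty$ for (2) in the uniform norm.

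**Corollary 2.** Let the atoms be uniformly bounded functions on $[0,1]^d$ that are $L$-Lipschitz for the maximum metric. Fix $0<\varepsilon<e^{-2}$. Algorithm 1 with $\iota=1$ and loss (ii), for Lebesgue measure and $p=d\log(1/\varepsilon)$, satisfies

$$\|z-z_{4k}\|_\infty\le185\,d\log(1/\varepsilon)\,\sigma_k^\infty+2L\varepsilon.$$

*Proof.* By Lemma 1, $r=z-z_{4k}$ is $2L$-Lipschitz. On a subcube of side $\varepsilon$ containing a maximizer of $|r|$, we have $|r|\ge\|r\|_\infty-2L\varepsilon$. Thus $\|r\|_\infty\le\varepsilon^{-d/p}\|r\|_p+2L\varepsilon$. Now use $\varepsilon^{-d/p}=e$, the bound (9), and $\sigma_k\le\sigma_k^\infty$. ∎

### C. Optimality for the I-Divergence

Let the atoms now be arbitrary probability densities with respect to a common measure. They may vanish, and their supports may differ. The relevant norm depends on the current iterate, so we compare each deletion directly with the benchmark.

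**Lemma 4.** Let $g=\sum_{j\le n}w_j\phi_j$ have $n\ge3$ independent atoms, positive weights, and mass at most one. Define $\gamma$ by (5), with $\iota=0$ and $|u|^2=\int_{g>0}u^2/g$. Then $n\gamma^2\le C\sigma^H_{\lfloor n/3\rfloor}$ for a universal constant $C$.

**Theorem 3.** For every mixture of densities and every $k\ge1$, Algorithm 1 with loss (iii) returns nonnegative weights and

$$H^2(z,z_{3k})\le D(z_{3k}\|z)\le C\sum_{k\le l\le N/3}\frac{\sigma_l^H}{l}.\tag{12}$$

It also satisfies $D(z_k\|z)\le k^{-1}\int\max_j\phi_j$.

*Proof.* Let $g=z_n$. Since $F(g)\le F(0)=1$, the function $g\log(g/z)$ is integrable. Take any $u\in\operatorname{span}S_n$ with $-g\le u\le g$. For $-1\le t\le1$,

$$F(g+tu)=F(g)+t\int u\log\frac gz+D(g+tu\|g).$$

The inequality $(1+y)\log(1+y)-y\le y^2$ bounds the last term by $t^2\int u^2/g$. As $t=0$ is a minimizer, the linear term vanishes. Therefore

$$F(g+u)\le F(g)+\int u^2/g.\tag{13}$$

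Vanishing of the linear term for $u=g$ shows that $0\le F(g)=1-\int g$. So $g$ has mass at most one.

If a weight of $g$ is zero, the next deletion costs nothing. Otherwise, take the deletion step for the norm in Lemma 4. By (5), $-g\le\Delta\le g$. Then (6), (13) and Lemma 4 give, for $n\ge3$,

$$F(z_{n-1})-F(z_n)\le\gamma^2\le C\sigma^H_{\lfloor n/3\rfloor}/n.$$

Summing over $3k<n\le N$ proves (12).

For the last claim, Lemma 2 with $V=\{0\}$ and the Cauchy–Schwarz inequality give

$$n^2\gamma^2\le\sum_jw_j\int\phi_j^2/g\le\int\max_j\phi_j.$$

Sum the resulting bounds on $\gamma^2$ over $n>k$. ∎

If exhaustive search guarantees $\sigma_l^H\le Al^{-\alpha}$ with $\alpha>0$, the right side of (12) is at most $CA(1+1/\alpha)k^{-\alpha}$, whatever $N$ is. In all cases it is at most $C(1+\log N)\sigma_k^H$. Our value of $C$ is very large, and we have not tried to reduce it.

### D. Excess Risk of Algorithm 2

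Let $\theta_k=\min_{0\le m\le k-2}d_m/\sqrt{k-m-1}$, which is the bound (7) for $\iota=1$.

**Theorem 4.** Let $1\le B\le\sqrt T$ and $\delta=(B^2/T)^{1/3}$. Let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. For every law of the events and every nonnegative $f\in\mathcal H$ with $\|f\|\le B$,

$$\mathbb E R(f_\tau)\le R(f)+7(B^2/T)^{1/3}+10B\,\theta_k\log_2T.\tag{14}$$

*Proof.* Assume $R(f)<\infty$. We first bound the inserted mass. Note that $a_t,c_t\le\delta\le1$ and $\sup_x|v_t(x)|\le B$. If $b_t>B+1$, then $f_t>1$ everywhere, so $a_t\le\eta=c_t$. Hence $b_t\le B+2$ for all $t$. Since $\sum_ta_t=b_{T+1}+\sum_tc_t$ and $\eta T\ge B\ge1$,

$$\sum_t(a_t+c_t)\le B+2+2\eta T\le5\eta T.\tag{15}$$

Let $\xi_t$ be the change in $v^+-v^-$ caused by Step 4. Within each part, the blocks formed at a given level come from disjoint time intervals, and no operation on existing blocks increases their total mass. At most $\log_2T$ levels involve compression. Theorem 1 therefore gives

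$$\sum_t\|\xi_t\|\le5\eta T\,\theta_k\log_2T.\tag{16}$$

Let $\ell$ equal $-\log$ on $[\delta,\infty)$, extended to the left by its tangent line, and put

$$J(y)=\mathbb E\,\ell(y(x))+\int\max\{y,\delta\}\,d\nu.$$

This functional is convex. It satisfies $J(b_t+v_t)\ge R(f_t)$ and $J(f+\delta)\le R(f)+\delta$. Let $e_t=b_t+v_t-f-\delta$. The subgradient inequality, conditional on the past $\mathcal F_t$, gives

$$\mathbb E[c_te_t(u_t)-a_te_t(x_t)\mid\mathcal F_t]\ge\eta\big(R(f_t)-R(f)-\delta\big).\tag{17}$$

Put $\Psi_t=(b_t-\delta)^2+\|v_t-f\|^2$. Step 5 is a nonexpansive projection onto a ball of radius $B$ that contains $f$. So the perturbation $\xi_t$ changes $\|v_{t+1}-f\|^2$ by at most $4B\|\xi_t\|$. Expanding the squares,

$$\Psi_{t+1}\le\Psi_t-2\big(c_te_t(u_t)-a_te_t(x_t)\big)+2(a_t^2+c_t^2)+4B\|\xi_t\|.$$

We have $\Psi_1\le2B^2$ and $a_t^2+c_t^2\le\delta(a_t+c_t)$. Sum over $t$, apply (15)–(17), and divide by $2\eta T$:

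$$\mathbb ER(f_\tau)-R(f)\le\delta+\frac{B^2}{\eta T}+5\delta+10B\theta_k\log_2T.$$

Since $B^2/(\eta T)=\delta$, this is (14). ∎

We always have $\theta_k\le(k-1)^{-1/2}$, so (14) gives a rate that does not depend on the dimension. Over the class of bounded kernels, the sampling term is optimal in $T$ and the compression term is optimal up to logarithms (Appendix F).

**Proposition 2.** For all $T,M\ge1$, there are a kernel with $\kappa(x,x)=1$ and a measure $\nu$ with the following property. Consider any estimator based on $T$ events that applies a scalar link function to a constant plus at most $M$ atoms. For some event density $f\in\mathcal H$ with $\|f\|\le\sqrt5$, its expected excess risk is at least $c(T^{-1/3}+M^{-1/2})$, where $c>0$ is universal.

## VI. Conclusion

Greedy deletion preserves signs, and with bounded mass this makes it minimax optimal for compressing mixtures in Hilbert space and in $L_p$. For densities, it attains every polynomial Hellinger rate available to exhaustive search. These comparisons are between worst cases over mixtures of the same family of atoms, and they do not assert optimality for each input. We have not settled the range $p<2$, the best dependence on $p$, or the best sampling term in (14) for a particular smooth kernel.

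## Appendix A: Proof of Lemma 1

Suppose that $z_n$ has nonnegative weights and that $z_{n-1}$ gives negative weight to an atom $\phi$. Since $z_n$ is the unique minimizer on $A_{S_n}$, we have $F(z_n)<F(z_{n-1})$. The weight of $\phi$ vanishes at some point $g=(1-t)z_n+tz_{n-1}$ with $0\le t<1$. Then $g\in A_{S_n\setminus\{\phi\}}$, and convexity gives $F(g)<F(z_{n-1})$. This contradicts the greedy choice, so the weights stay nonnegative by induction.

For $\iota=1$ the mass is one. For $\iota=0$ we have $\|z-z_n\|\le\|z\|\le\rho$, so the mass is at most $h(z_n)\le2\rho\|h\|$. ∎

## Appendix B: Proof of Lemma 2

Assume $\gamma>0$, and work modulo the null space of the seminorm. The map $c\mapsto\sum_jc_j\phi_j$ is then injective on $\{c:\iota\sum_jc_j=0\}$. Its image $Y$ has dimension $n-\iota$. Represent the $j$-th coefficient on $Y$ by a vector $q_j\in Y$, so that

$$u=\sum_j\langle q_j,u\rangle\phi_j\qquad(u\in Y).$$

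By (5) and homogeneity, $|q_j|\le w_j/\gamma$.

The space $U=Y\cap V^\perp$ has dimension at least $n-\iota-m$. Let $(u_i)$ be an orthonormal basis of $U$, and let $P$ be the orthogonal projection onto $U$. Then

$$\dim U=\sum_i\sum_j\langle q_j,u_i\rangle\langle\phi_j,u_i\rangle=\sum_j\langle Pq_j,P\phi_j\rangle\le\sum_j\frac{w_j}\gamma\inf_{v\in V}|\phi_j-v|.$$

The last step uses that $P$ vanishes on $V$. ∎

## Appendix C: Proof of Lemma 3

All distances and volumes here refer to the seminorm. Let $\beta=d_{2k-1}(|\cdot|)$, and assume $\beta>0$. The supremum of the volumes of parallelepipeds spanned by $2k$ atoms is positive and finite. Choose $\phi_1,\dots,\phi_{2k}$ attaining at least $0.99$ times this supremum. These atoms are independent. Comparing with the replacement of $\phi_j$ by an arbitrary atom shows that $\phi_j$ is at distance at least $0.99\beta$ from the span of the other $2k-1$.

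Draw independent weights uniformly from $[0,1/(2k)]$, and let $z=\sum_jw_j\phi_j$. Fix a subset $S$ of size $k$. The component of $z$ orthogonal to $\operatorname{span}S$ is uniform on a $k$-dimensional parallelepiped. By Gram–Schmidt orthogonalization, its volume is at least $(0.99\beta/(2k))^k$.

A $k$-dimensional ball of radius $\varepsilon$ has volume at most $(2\pi e/k)^{k/2}\varepsilon^k$. A union bound over the at most $4^k$ subsets gives

$$\mathbb P\Big(\min_S\operatorname{dist}(z,\operatorname{span}S)\le\varepsilon\Big)\le\Big(\frac{8\sqrt{2\pi ek}\,\varepsilon}{0.99\beta}\Big)^k.$$

Since $8\sqrt{2\pi e}<33.1$, this is less than one for $\varepsilon=\beta/(34\sqrt k)$. Some $z$ of mass at most one is therefore farther than $\varepsilon$ from all these spans. Scaling it to mass one and passing to the norm $\|\cdot\|$ cannot decrease the distances. ∎

## Appendix D: Proof of Lemma 4

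Give $\mathbb R^n$ the Euclidean norm $\|c\|_g^2=\int(\sum_jc_j\phi_j)^2/g$. Put $r=\gamma\sqrt n/2$ and $\varepsilon=10^{-8}$. We construct more well-separated mixtures near $g$ than sparse expansions can approximate.

*A large separated set.* Let $\zeta$ be a standard Gaussian vector for this norm, and let $c=\gamma\zeta/4$. By (5), $c_j$ has standard deviation at most $w_j/4$. Šidák's inequality [23] states that a centered Gaussian vector satisfies

$$\mathbb P(|c_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|c_j|\le t_j).$$

With $t_j=w_j/2$, Chebyshev's inequality makes each factor at least $3/4$. The Chernoff bound gives $\mathbb P(\|\zeta\|_g^2>4n)\le(2e^{-3/2})^n\le2^{-n}$. Hence the set

$$K=\{c:\ |c_j|\le w_j/2\text{ for all }j,\ \ \|c\|_g\le r\}$$

has probability at least $(3/4)^n-2^{-n}\ge2^{-n}$. Bounding the Gaussian density by its maximum, any ball of radius $\varepsilon r$ has probability at most $(2\sqrt e\,\varepsilon)^n\le(4\varepsilon)^n$. So a maximal $\varepsilon r$-separated subset $\mathcal P\subset K$ has at least $(8\varepsilon)^{-n}$ elements.

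For $c\in K$, the expansion $g_c=g+\sum_jc_j\phi_j$ has positive weights and lies between $g/2$ and $3g/2$. It follows that

$$\tfrac13\|c-c'\|_g\le H(g_c,g_{c'})\le\|c-c'\|_g\qquad(c,c'\in K).$$

*Sparse approximants.* Put $l=\lfloor n/3\rfloor$, and suppose that $\frac32\sigma_l^H<(\varepsilon r/9)^2$. Since $H^2$ is homogeneous of degree one, each $g_c$ has a nonnegative approximant $u_c$ on at most $l$ of its atoms with $H(g_c,u_c)<\varepsilon r/9$. For $c\in\mathcal P$, these approximants are more than $\varepsilon r/9$ apart and lie within $2r$ of $g$. There are at most $2^n$ supports. So at least $(16\varepsilon)^{-n}$ of the approximants lie in a single set

$$Q=\{u\in\operatorname{span}S:\ u\ge0,\ H(u,g)\le2r\},\qquad|S|\le l.$$

*Packing.* We argue as in [19, Theorem 2]. The set $Q$ is bounded and convex, with Hellinger diameter at most $4r$. Let $t=(\varepsilon/72)^2$. For $u\in Q$, convexity of $H^2(u,\cdot)$ shows that $(1-t)u+tQ\subset Q$ lies within distance $4r\sqrt t=\varepsilon r/18$ of $u$. These copies of $Q$, placed at the approximants, are disjoint. Comparing volumes in the affine hull of $Q$ gives

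$$(16\varepsilon)^{-n}\le t^{-l}\le(72/\varepsilon)^{2n/3}.$$

This forces $\varepsilon\ge16^{-3}72^{-2}>10^{-8}$, a contradiction. Hence $\sigma_l^H\ge\frac23(\varepsilon r/9)^2=\varepsilon^2n\gamma^2/486$. ∎

## Appendix E: Proof of Proposition 1

Put $q=2k$, and choose $L$ with $(2/3)^L\le q^{-1/2}$. Take orthonormal vectors $e_0,\dots,e_q,e'_1,\dots,e'_L$, and let $y=e_0+q^{-1/2}\sum_{j=1}^q(-1)^je_j$. The atoms are

$$\phi_0=e_0,\qquad\phi_j=e_0+e_j\ \ (1\le j\le q),\qquad\psi_i=y+\tau_ie'_i\ \ (1\le i\le L),$$

where $\tau_i=2^{i-L}/\sqrt{q+1}$. Assumption 1 holds with $h=\langle e_0,\cdot\rangle$. Since $q$ is even, $y=\phi_0+q^{-1/2}\sum_j(-1)^j\phi_j$.

Let $a_i=(2/3)^{L+1-i}$ and $z=a_1y+\sum_i\frac{a_i}2\psi_i$. The absolute weights sum to $1+a_1\sqrt q\le2$. Also $z=y+\sum_i\frac{a_i}2\tau_ie_i'$, so $\|z-\psi_1\|\le2/\sqrt q$.

Suppose that $\psi_1,\dots,\psi_{l-1}$ have been deleted, with $l\le L$. The current fit is $a_ly+\sum_{i\ge l}\frac{a_i}2\psi_i$. With $s=\sum_{i\ge l}e'_i/\tau_i$, the dual basis of the remaining atoms is

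$$\psi_i^*=e'_i/\tau_i,\qquad\phi_j^*=e_j-(-1)^jq^{-1/2}s,\qquad\phi_0^*=e_0-\sum_{j\ge1}e_j-s.$$

Deleting an atom moves the fit by its absolute weight divided by the norm of its dual vector, and KOMP minimizes this distance. For $\psi_i$ the distance is $a_i\tau_i/2$, which is smallest at $i=l$. For each of $\phi_0,\dots,\phi_q$ it is at least

$$a_l(1+q+\|s\|^2)^{-1/2}\ge a_l\tau_l\sqrt{3/7}>a_l\tau_l/2.$$

So $\psi_l$ is deleted next, and all the $\psi_i$ are deleted first. Any $k$ of the remaining atoms are orthogonal to at least $q/2$ of $e_1,\dots,e_q$. The squared error is therefore at least $1/2$. ∎

## Appendix F: Proof of Proposition 2

Let $q=\min\{\lceil T^{2/3}\rceil,2M\}$ and $a=q^{-1/2}$. The domain consists of $q$ pairs of points, each point having $\nu$-measure $1/(4q)$, and one further point of measure $1/2$. Take $\kappa(x,x')=\mathbf 1\{x=x'\}$.

Choose one active point in each pair, independently and uniformly. Let $f$ equal $a$ at active points, $0$ at their partners, and $2-a/2$ at the further point. Then $\int f\,d\nu=1$ and $\|f\|^2\le5$. If events have density $f$, the excess risk of an estimate $\hat f$ is $D(f\|\hat f)$, a sum of nonnegative pointwise terms.

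Suppose that $\hat f$ equals $y$ at an active point and $y'$ at its partner. The pair contributes

$$\frac{a\log(a/y)-a+y+y'}{4q}.$$

Since $\min_{y>0}\{a\log(a/y)-a+2y\}=a\log2$, the contribution is at least $a\log2/(4q)$ in two situations:

- The pair contains no kernel center, so that $y=y'$.
- The pair contains no event. Its active point is then uniform given the data, and the bound holds on averaging over that point.

If $q=2M$, at least half of the pairs contain no center. Otherwise, each pair contains no event with probability at least $1-Ta/(4q)\ge3/4$. In either case the average excess risk is at least $\frac{\log2}{8}q^{-1/2}$, which proves the claim. ∎
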